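\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb,fullpage,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathop{}\!\textnormal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Double-Descent Curve of a Fixed Data Set\\ with Small Cross-Leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical double-descent curves are often drawn by fixing a data set and adding covariates in random order.
We compute this curve for minimum-norm least squares, with the order as the only source of randomness.
Outcomes and prediction targets are arbitrary.
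The covariates must have small weighted cross-leverages, and a stability margin must keep the model size away from the interpolation threshold.
On either side of the threshold, and after excluding very rare orders, the average loss is then approximately the loss of one explicit estimator that uses all covariates, plus an explicit variance.
For covariates in general position, this formula is non-increasing beyond the threshold for all outcomes and targets if and only if all covariates have the same leverage.
With unequal leverage, the limiting loss can instead rise over the entire interpolation regime.
We also prove a converse: in that regime, for non-degenerate weights, the formula fails unless cross-leverages are small in fourth moment.
\end{abstract}

\section{Introduction}

Motivated by evidence that heavily over-parameterized regressions can impute counterfactual outcomes well, we ask what determines the returns to complexity in a given data set.
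\citet{spiess} trace out a double-descent curve by holding wage data fixed and adding thousands of covariates in random order.
They point to a mechanical explanation: an interpolating regression is a convex average of the regressions that omit one covariate.
To get from there to a gain in accuracy, they assume that permuting the averaging weights does not lower risk.
They leave open which primitive conditions deliver a descent, and how bias moves with complexity.

We answer both questions for linear regression with small cross-leverage, without assuming any distribution for the data.
The training sample and the target are fixed, and only the order of the covariates is random.

Our main result is a formula for the curve on both sides of the interpolation threshold.
For each model size there is one estimator, using all covariates, around which the random submodels are centered.
Below the threshold it is a ridge regression with covariate-specific penalties, and above the threshold it is a weighted minimum-norm interpolator.
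Its weights solve a convex problem that involves only the design matrix, and its path describes the bias.
The same weights give the variance.
We require that the weighted cross-leverages among the $k$ covariates are below a power of $1/\log k$, along with a stability margin that excludes sizes near the threshold.
Averages are conditional on an event of probability at least $1-k^{-3}$.

The formula shows what drives the second descent.
If all covariates have the same leverage, then the center stays put beyond the threshold and the variance falls, whatever the outcome and the target.
For covariates in general position, this is the only case in which the formula always descends.
In a noiseless example, doubling the units of half of the covariates makes the limiting loss increase throughout the interpolation regime.
This has a practical implication, since leverages can be equalized by rescaling the covariates without looking at outcomes.

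We then show that a restriction on cross-leverage cannot be avoided.
In the interpolation regime, for every design in general position with non-degenerate weights, the formula understates the loss for some outcome by at least a multiple of the fourth moment of the cross-leverages, up to a term of order $1/k$.

We build on a literature that derives double-descent curves from random models of the data \citep{belkin,hastie,mei}, in which multiple descents are also known to occur \citep{chen,huang}.
The link between averages of small regressions and ridge appears in \citet{lejeune} for Gaussian data.
\citet{patil} allow general data, but assume that the sketch of the features is asymptotically free from them.
For random subsets of deterministic frames with equal leverages, limiting spectra are known \citep[see][]{kunisky}. Spectra do not determine the loss for a given outcome and target.
Closest to our work, \citet{niu} characterize the expected inverse Gram matrix of a subsample from a fixed matrix through self-consistent diagonal weights, and \citet{niu2} study the bias of subsampled least squares.
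The characterization needs no condition on cross-leverage, but in our notation it takes at least order $n\log n$ sampled covariates for $n$ observations.
We treat model sizes proportional to $n$, where double descent takes place, and obtain both bias and variance on both sides of the threshold.
Self-consistent equations of this type have a heuristic history in physics \citep{soven} and in the analysis of resampling \citep{malzahn}.
Our averaging identities come from work on determinantal sampling \citep{dw,mutny}, which \citet{dlm} use as a surrogate for random designs.
Our proof runs the elimination sampler for determinantal processes \citep{poulson} with independent coin flips, and uses the paving theorem of \citet{bt}.

Section~\ref{sec:curve} states the formula.
Section~\ref{sec:descent} characterizes the second descent.
Section~\ref{sec:converse} gives the converse, and Section~\ref{sec:conclusion} discusses limitations.
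All proofs are in the appendix.

\section{Double Descent for a Fixed Data Set}\label{sec:curve}

\subsection{Setup and Estimator}

Fix outcomes $Y\in\R^n$ and covariates $X\in\R^{n\times k}$ of rank $n<k$.
We say that $X$ is in \emph{general position} if any $n$ of its columns are linearly independent.
For $J\subseteq\{1,\ldots,k\}$, let $\hat\beta^J\in\R^k$ be the least-squares solution of smallest Euclidean norm among coefficient vectors supported on $J$.
Let $\hat\beta$ be the solution that uses all covariates.

From now on, $J$ consists of the first $\ell$ covariates in a uniformly random order, where $0<\ell<k$ and $\ell\ne n$. We put $p=\ell/k$.
A \emph{target} is a fixed pair $(\tilde X,\tilde Y)$ with any number of rows, and the loss is
\[
L(\beta)=\|\tilde Y-\tilde X\beta\|^2 .
\]
The rows may be held-out units. They may also be group means, as when imputing the control mean for an average treatment effect.
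For a matrix $M$, we write $M_j$ for its $j$-th column, $\|M\|$ for its operator norm and $\|M\|_F$ for its Frobenius norm.
The diagonal entries of $H=X'(XX')^{-1}X$ are the \emph{leverages} of the covariates, and its other entries are the \emph{cross-leverages}.

\subsection{Motivating Example}\label{sec:example}

Let $n=4^m$, and let $O$ be the $m$-fold Kronecker power of the $4\times4$ matrix $\frac12\1\1'-I$.
This matrix is orthogonal, has entries $\pm n^{-1/2}$, and satisfies $O\1=\1$.
For a scale $s>0$, take
\[
X=[\,I\;\; sO\,],\qquad Y=\1,\qquad \tilde X=[\,\1'/n\;\;0\,],\qquad \tilde Y=1/2 .
\]
A single linear model fits both the training data and the target without error.
The interpolation threshold is at $p=1/2$.
Our results imply that, as $n\to\infty$ and $\ell/k\to p\in(1/2,1)$,
\begin{equation}\label{eq:example}
L(\hat\beta^J)\;\longrightarrow\;\Big(p-\frac12\Big)^2\Big(\frac{s^2-1}{s^2+1}\Big)^2\quad\text{in probability}
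\end{equation}
(see Appendix~\ref{apx:examples}).
Unless $s=1$, more covariates do harm at every such $p$, although the order is random and all columns of $X$ are either orthogonal or nearly so.

\subsection{Theoretical Properties}

We first define the estimator at the center of the random submodels.
For weights $w\in(0,\infty)^k$, put $d_j=w_j/(1+w_j)$, $W=\diag(w)$, $D=\diag(d)$ and $H_D=D^{1/2}X'(XDX')^{-1}XD^{1/2}$. Define
\begin{align*}
\bar\beta&=WX'(I+XWX')^{-1}Y, & K&=W^{1/2}X'(I+XWX')^{-1}XW^{1/2} &&\text{if }\ell<n,\\
\bar\beta&=DX'(XDX')^{-1}Y, & K&=D+(I-D)^{1/2}H_D(I-D)^{1/2} &&\text{if }\ell>n.
\end{align*}
In the first case $\bar\beta$ is ridge regression with penalty $\sum_j\beta_j^2/w_j$.
In the second it minimizes $\sum_j\beta_j^2/d_j$ subject to a perfect fit.
In both cases $0\preceq K\preceq I$.
Let $\Omega$ be the matrix with diagonal entries $p(1-p)$ and off-diagonal entries $-K_{ij}^2$.
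We call the weights \emph{calibrated} if $K_{jj}=p$ for all $j$.

\begin{proposition}[Calibrated model averaging]\label{prop:average}
Let $X$ be in general position. Define a distribution over sets of covariates by
\[
\nu(S)\propto\det(X_S'X_S)\prod_{j\in S}w_j\quad\text{if }\ell<n,
\qquad
\nu(S)\propto\det(X_SX_S')\prod_{j\in S}w_j\quad\text{if }\ell>n.
\]
Then $\bar\beta=\sum_S\nu(S)\hat\beta^S$, and $\nu$ includes covariate $j$ with probability $K_{jj}$.
Calibrated weights exist and are unique. For these weights, $\Omega$ is positive definite.
\end{proposition}

Calibration thus picks a model average that uses each covariate as often as the random order does.
Unlike the random order, $\nu$ avoids nearly collinear sets.
The following condition will ensure that the two averages are nonetheless close.

\begin{assumption}[Small cross-leverage and stability]\label{asm}
The weights $w$ and the numbers $\mu\ge k^{-1/2}$ and $\delta>0$ satisfy
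\[
\max_{i,j}\big|K_{ij}-p\,1\{i=j\}\big|\le\mu,
\qquad
\max_i\sum_{j\ne i}K_{ij}^2\le p(1-p)-\delta .
\]
\end{assumption}

Both inequalities can be checked from the design matrix, and calibration need only be approximate.
For calibrated weights, the second inequality reads $(K-K^2)_{ii}\ge\delta$, and it forces $|\ell-n|\ge\delta k$.
Appendix~\ref{apx:examples} gives designs with $\mu$ of order at most $\sqrt{\log k/k}$.

Put $A=\tilde XW^{1/2}(I-K)$ and $\gamma=W^{-1/2}\bar\beta$. Our formula for the curve is
\begin{equation}\label{eq:formula}
F(\ell)=L(\bar\beta)+V,\qquad V=\sum_{i,j}\|A_i\|^2\,(\Omega^{-1})_{ij}\,\gamma_j^2 .
\end{equation}
Errors are measured on the scale $\sigma=\|A\|\|\gamma\|$. We also write $\zeta=\|\gamma\|_\infty/\|\gamma\|$, with $\zeta=0$ if $\gamma=0$.

\begin{theorem}[Double-descent curve of a fixed data set]\label{thm:curve}
For each $\delta>0$ there are constants $C_0$ and $k_0$ with the following property.
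Suppose that Assumption~\ref{asm} holds, that $k\ge k_0$, and that $\varepsilon=\mu(\log k)^{C_0}\le1$.
Then there is an event $\cE$, determined by $X$, $w$ and $J$, with $\Pr(\cE)\ge1-k^{-3}$, such that for every $Y$ and every target
\begin{align*}
\big\|\E[\tilde X\hat\beta^J\mid\cE]-\tilde X\bar\beta\big\|&\le\varepsilon\sigma,\\
\big|\E[L(\hat\beta^J)\mid\cE]-F(\ell)\big|&\le\varepsilon\sigma\big(\sigma+L(\bar\beta)^{1/2}\big).
\end{align*}
Moreover, for every $Y$ and every target, with probability at least $1-k^{-3}$,
\[
\big|L(\hat\beta^J)-F(\ell)\big|\le\big(\varepsilon+\zeta(\log k)^{C_0}\big)\,\sigma\big(\sigma+L(\bar\beta)^{1/2}\big).
\]
\end{theorem}

In words, a random submodel behaves like $\bar\beta$ plus noise of total variance $V$.
If no small group of coefficients dominates, so that $\zeta$ is small, then a single order already traces out the curve.
We condition on $\cE$ because a fixed matrix can have a few almost singular submatrices that dominate the unconditional mean.
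Below we write $R(\ell)=\E[L(\hat\beta^J)\mid\cE]$.

The formula also accounts for the growth in variance near the threshold.
For calibrated weights, $\1'\Omega\1=\tr(K-K^2)\le|\ell-n|$, so $\Omega$ approaches singularity from either side.
For a simple special case, take $\ell>n$, calibrated weights, $\tilde X=I$ and $\tilde Y=0$, so that the loss is the squared coefficient norm.
Then $A'A=K-K^2$, whose diagonal is $\Omega\1$. Hence $V=\|\gamma\|^2$ and
\begin{equation}\label{eq:norm}
F(\ell)=\bar\beta'D^{-1}\bar\beta=Y'(XDX')^{-1}Y .
\end{equation}
Here $\sigma^2\le V/4$, so the theorem gives the average squared norm to relative error at most $\varepsilon$.

\section{Leverage and the Second Descent}\label{sec:descent}

We now ask when more covariates help regardless of the outcome and the target.
For the formula itself there is an exact answer. We use calibrated weights at each size and put $F(k)=L(\hat\beta)$.

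\begin{theorem}[Descent criterion]\label{thm:iff}
Let $X$ be in general position, with $k\ge n+2$.
Then $F$ is non-increasing on $\{n+1,\ldots,k\}$ for every $Y$ and every target if and only if $H_{jj}=n/k$ for all $j$.
\end{theorem}

The averaging weights of \citet[Proposition~1]{spiess} for the full model are $(1-H_{jj})/(k-n)$.
The criterion therefore says that these weights are equal. It only has to be checked for the full model.
The next two results carry each direction over to the actual loss when cross-leverage is small.
In both, $\varepsilon=\mu(\log k)^{C_0}\le1$ and $k\ge k_0$, for constants that depend only on $\delta$.

\begin{proposition}[Descent under equal leverage]\label{prop:descent}
Let $\rho=n/k$, and suppose that $|H_{ij}-\rho\,1\{i=j\}|\le\mu$ for all $i,j$, where $\mu\ge k^{-1/2}$.
Let $Q_{ij}=H_{ij}^2\,1\{i\ne j\}$, $a_i=\|\tilde X(I-H)_i\|^2$ and $\sigma_0=\|\tilde X(I-H)\|\|\hat\beta\|$.
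If $\rho+\delta\le p\le1-\delta$, then Theorem~\ref{thm:curve} applies with $d_j=(p-\rho)/(1-\rho)$, and for every $Y$ and every target
\[
\Big|R(\ell)-L(\hat\beta)-\sum_{m=0}^\infty\Big(\frac{1-p}{p(1-\rho)^2}\Big)^{m+1}\sum_{i,j}a_i(Q^m)_{ij}\hat\beta_j^2\Big|
\le\varepsilon\sigma_0\big(\sigma_0+L(\hat\beta)^{1/2}\big).
\]
\end{proposition}

Every term of the series is non-negative and non-increasing in $p$.
Up to the stated error, larger models are therefore better on average, and the full model is best.
No permutation condition is needed, and the linear model may be arbitrarily misspecified.

In the other direction, we measure differences in leverage between related covariates by
\[
\Delta^2=\frac1k\sum_{i,j}H_{ij}^2\,(H_{ii}-H_{jj})^2 .
\]

\begin{proposition}[Ascent under unequal leverage]\label{prop:ascent}
Let $\ell>n$, and let Assumption~\ref{asm} hold for calibrated weights with $\min_jd_j\ge\delta$.
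Then there are $\beta^*$ with $\|\beta^*\|\le1$ and a unit row vector $\tilde X$ such that, for $Y=X\beta^*$ and $\tilde Y=\tilde X\beta^*$,
\[
L(\hat\beta)\ge c\,\Delta^2,
\qquad\text{whereas}\qquad
\Pr\big(L(\hat\beta^J)\le\varepsilon^2\big)\ge1-k^{-3}.
\]
Here $c>0$ depends only on $\delta$.
\end{proposition}

Once $\Delta$ is large relative to $\varepsilon$, there is thus a noiseless problem in which the full model loses to almost every submodel of size $\ell$.

Leverage depends on the units of the covariates, which the researcher controls.
For $X$ in general position, there are positive column scales that make all leverages equal to $n/k$ \citep{tyler,forster}.
Such a rescaling leaves the predictions of models with $\ell\le n$ unchanged.
If the rescaled matrix has small cross-leverages, then Proposition~\ref{prop:descent} applies to it.
This secures the direction of the curve, though it need not lower its level.

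\section{The Need for Small Cross-Leverage}\label{sec:converse}

Calibrated weights exist for every design in general position, so one may wonder whether the formula is always accurate.
The next result, which does not use Assumption~\ref{asm}, rules this out.

\begin{theorem}[Converse]\label{thm:converse}
For each $\delta>0$ there are $c,C,k_0>0$ with the following property.
Let $X$ be in general position, let $k\ge k_0$ and $n<\ell\le(1-\delta)k$, and suppose that the calibrated weights satisfy $\min_jd_j\ge\delta$.
Let $\cE$ be any event determined by $J$ with $\Pr(\cE)\ge1-k^{-3}$.
Then, for $\tilde X=I$, $\tilde Y=0$ and $Y$ equal to one of the columns of $X$,
\[
\E[L(\hat\beta^J)\mid\cE]-F(\ell)\;\ge\;\frac ck\sum_{i\ne j}K_{ij}^4-\frac Ck .
\]
\end{theorem}

For these outcomes, $\sigma^2$ and $L(\bar\beta)$ are at most $1/\delta$ by \eqref{eq:norm}.
Hence the conclusion of Theorem~\ref{thm:curve} can hold with vanishing error only if $k^{-1}\sum_{i\ne j}K_{ij}^4\to0$.
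Assumption~\ref{asm} bounds this quantity by $\mu^2$.
The necessary and the sufficient condition on cross-leverage differ in taking an average rather than a maximum, and by logarithmic factors.

\section{Conclusion}\label{sec:conclusion}

When cross-leverage is small and the model size is stably away from the threshold, the random order alone determines the double-descent curve of a data set.
Bias follows the path of a calibrated model average, and equal leverage is what holds that path still.

Several limitations remain.
We make no attempt to obtain practical constants.
For a single target, $V$ can be smaller than our error bound, in which case the theorem locates the prediction but does not resolve its variance.
Sparse indicators, such as the wage covariates of \citet{spiess}, may have large cross-leverages, and we do not claim that our assumption holds for them.
Finally, the case $\ell>n$ covers synthetic control with weights of either sign, by taking donors as columns and adding a row of ones.
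It does not cover non-negativity constraints.

\appendix

\section{Proofs}

Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line.
We put $\lambda=\log k$, and write $a\prec b$ if $|a|\le\lambda^Cb$.
Let $b_j=1\{j\in J\}$, $B=\diag(b)$ and
\[
T=K-I+B,\qquad G=T^{-1}\ \text{ when the inverse exists}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:average}]
For any $Z\in\R^{n\times k}$, expansion in principal minors and the Cauchy--Binet formula give
\[
\sum_S\det(X_S'Z_S)\prod_{j\in S}w_j=\det(I+ZWX'),\qquad
\sum_S\det(Z_SX_S')\prod_{j\in S}w_j=\det(ZDX')\prod_{j}(1+w_j).
\]
Terms with $|S|>n$ vanish identically in the first sum, and terms with $|S|<n$ in the second.
All other terms are positive at $Z=X$.
Taking logarithmic derivatives at $Z=X$ in the direction $Ye_j'$ yields $\sum_S\nu(S)\hat\beta^S_j=\bar\beta_j$.

Now set $Z=X$, and let $\psi(\theta)$ be the logarithm of the relevant sum at $w_j=e^{\theta_j}$.
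Its gradient and Hessian are the mean and covariance of the inclusion indicators under $\nu$.
Differentiating the right-hand sides gives $\partial_j\psi=K_{jj}$, and $\partial_i\partial_j\psi=-K_{ij}^2$ for $i\ne j$.
The convex hull of the support of $\nu$ is $\{x\in[0,1]^k:\1'x\le n\}$ or $\{x\in[0,1]^k:\1'x\ge n\}$, and it contains $p\1$ in its interior.
Hence $\psi(\theta)-p\1'\theta$ is coercive and has a positive definite Hessian.
Its unique stationary point gives the calibrated weights, and the Hessian there is $\Omega$.
\end{proof}

The first lemma reduces both sides of the threshold to the same random matrix.

\begin{lemma}\label{lem:reduction}
If $T$ is invertible, then $\hat\beta^J-\bar\beta=W^{1/2}(I-K)G\gamma$.
\end{lemma}

\begin{proof}
It suffices to find $z$ with
\begin{equation}\label{eq:z}
Bz=W^{-1/2}\hat\beta^J,\qquad (I-K)z=W^{-1/2}(\hat\beta^J-\bar\beta),
\end{equation}
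since subtraction then gives $Tz=\gamma$.

For $\ell<n$, put $Z=XW^{1/2}$ and $\gamma^J=W^{-1/2}\hat\beta^J$. Then $I-K=(I+Z'Z)^{-1}$ and $\gamma=(I-K)Z'Y$.
Take $z=\gamma^J-Z'(Y-Z\gamma^J)=(I+Z'Z)(\gamma^J-\gamma)$.
The normal equations give $Bz=\gamma^J$, so \eqref{eq:z} holds.

For $\ell>n$, we have $I-K=(I-D)^{1/2}(I-H_D)(I-D)^{1/2}$.
Suppose that $\beta=BX'a$ satisfies $X\beta=Y$, and take $z=(D(I-D))^{-1/2}(B-D)X'a$.
Then $Bz=W^{-1/2}\beta$.
Since $(I-H_D)D^{1/2}X'=0$ and $H_DD^{-1/2}\beta=D^{-1/2}\bar\beta$, also $(I-K)z=W^{-1/2}(\beta-\bar\beta)$.
If $BX'a=0$ for some $a\ne0$, this calculation with $Y=0$ gives a non-zero $z$ with $Tz=0$, which is impossible.
So $X_J$ has full row rank, and $\hat\beta^J$ is of the form $BX'a$ with $X\hat\beta^J=Y$.
\end{proof}

We use two published results.

\emph{Matrix Freedman inequality} \citep[Corollary~1.3]{tropp11}.
Let $M_m$ be a $d_1\times d_2$ martingale with $M_0=0$, increments of norm at most $r$, and row and column predictable quadratic variations of norm at most $s^2$. Then
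$\Pr(\sup_m\|M_m\|\ge t)\le(d_1+d_2)\exp\{-t^2/(2s^2+2rt/3)\}$.

\emph{Random paving} (\citealp{bt}; in the form of \citealp[Theorem~5]{tropp08}).
For each $\eta\in(0,1)$ there is $a_0>0$ such that the following holds for large $k$.
Let $M$ be $k\times k$ with $\|M\|=1$ and $\max_{i,j}|M_{ij}|\le\lambda^{-2}$, and let $S$ include each index independently with probability $a_0$.
Then $(\E\|M_{SS}\|^q)^{1/q}\le\eta$ for $q=2\lceil\lambda\rceil$.

\begin{lemma}\label{lem:core}
Let $K$ be any symmetric matrix with $0\preceq K\preceq I$ that satisfies the inequalities of Assumption~\ref{asm}.
Suppose that $k$ is large and that $k^{-1/2}\le\mu\le\lambda^{-C'}$ for a sufficiently large $C'=C'(\delta)$.
For a constant $C_1$, let $\cE$ be the event that $T$ is invertible with $\|G\|\le\lambda^{C_1}$.
Then $C_1=C_1(\delta)$ can be chosen so that $\Pr(\cE)\ge1-k^{-10}$ and the following holds.
For any $A$ with $\|A\|\le1$, any unit vectors $\gamma,y$, and $V$ as in \eqref{eq:formula},
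\[
\E[y'G\gamma\mid\cE]\prec\mu,\qquad \E[\|AG\gamma\|^2\mid\cE]-V\prec\mu,
\]
and with probability at least $1-k^{-10}$, the event $\cE$ occurs and
\[
|y'G\gamma|+\big|\|AG\gamma\|^2-V\big|\prec\mu+\|\gamma\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $v=p(1-p)$, and note that $p,1-p\ge v\ge\delta$.
Until the last step, we let the $b_j$ be independent Bernoulli$(p)$ variables.
We invert $T$ by Gaussian elimination in an independent, uniformly random order, revealing $b_j$ when $j$ is eliminated.
None of the exponents below depends on $C'$, so we may choose $C'$ last.

After $m$ eliminations, let $U=U_m$ be the set of remaining indices.
Let $G^{(m)}$ be $(T_{U^cU^c})^{-1}$ padded with zeros to size $k\times k$, and let $K^{(m)}=(K-KG^{(m)}K)_{UU}$.
Let $N$ be the off-diagonal part of $K^{(m)}$, padded in the same way.
Let $\Gamma$ have columns $\Gamma_i=e_i-G^{(m)}K_i$ for $i\in U$, and zero columns otherwise.
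Initially $G^{(0)}=0$ and $\Gamma=I$, and finally $G^{(k)}=G$.
By block inversion, eliminating $j\in U$ changes these objects by
\begin{equation}\label{eq:update}
K^{(m)}_{ii'}\mapsto K^{(m)}_{ii'}-\xi N_{ij}N_{i'j},\qquad
\Gamma_i\mapsto\Gamma_i-\xi N_{ij}\Gamma_j,\qquad
G^{(m)}\mapsto G^{(m)}+\xi\Gamma_j\Gamma_j'
\end{equation}
for $i,i'\in U\setminus\{j\}$, where $\xi=1/(K^{(m)}_{jj}-1+b_j)$.
If $b_j=1$, the first update takes a Schur complement of $K^{(m)}$. If $b_j=0$, it takes a Schur complement of $I-K^{(m)}$.
Hence $0\preceq K^{(m)}\preceq I$ and $\|N\|\le1$ for as long as the pivots are non-zero.

Let $\Lambda_m=\max_{i,i'\in U}|K^{(m)}_{ii'}-p\,1\{i=i'\}|$.
While $\Lambda_m\le\delta/2$, the next pivot is non-zero, and averaging over $b_j$ gives
\begin{equation}\label{eq:xi}
|\xi|\le2/\delta,\qquad |\E_{b_j}\xi|\le C\Lambda_m,\qquad |\E_{b_j}\xi^2-1/v|\le C\Lambda_m .
\end{equation}

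Consider a scalar or matrix process, with at most $k$ rows and columns, whose next increment is $\Phi(j,b_j)$.
Call $\sum_{j\in U}\E_{b_j}\Phi(j,b_j)$ its \emph{drift}, and call
$\max\{\|\sum_{j,b}\Phi\Phi'\|,\|\sum_{j,b}\Phi'\Phi\|\}^{1/2}$ its \emph{spread}, where the sums run over $j\in U$ and $b\in\{0,1\}$.
The conditional mean of the increment is the drift divided by $|U|$.
Put $t_m=\sum_{l<m}1/|U_l|\le2\lambda$.
If the spread is at most a fixed number $r$ before some stopping time, then Freedman's inequality shows that, with probability at least $1-k^{-20}$,
\begin{equation}\label{eq:freedman}
\text{the martingale part has norm at most } Cr\lambda \text{ up to and including that time.}
\end{equation}
A process attached to particular indices is frozen just before one of them is eliminated.
We apply \eqref{eq:freedman} to $O(k^2)$ processes. All exceptional events in the first three steps together have probability at most $k^{-15}$.

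\medskip\noindent\underline{First step: the entries stay small.}
Put $\kappa_m=\max_i\sum_aN_{ai}^4$ and $s_m=\max_i\|N_i\|^2$. Stop as soon as one of the bounds
\begin{equation}\label{eq:stop}
\Lambda_m\le\mu\lambda^3,\qquad\kappa_m\le\mu^2\lambda^2,\qquad s_m\le(v-\delta)e^{-\delta t_m}+\mu\lambda^5
\end{equation}
fails. They hold initially, with $\kappa_0\le\mu^2$.
Before stopping, $\sum_ls_l/|U_l|\le C$.
By the discrete Gronwall inequality, a bound of the form $x_m\le a+C\sum_{l<m}s_lx_l/|U_l|$ therefore implies $x_m\le Ca$.

By \eqref{eq:update}, \eqref{eq:xi} and Cauchy--Schwarz, each entry of $K^{(m)}$ has absolute drift at most $Cs_m\Lambda_m$ and spread at most $C\kappa_m^{1/2}\le C\mu\lambda$.
Thus $\Lambda_m\le C\mu\lambda^2$.

Next, fix $i$, put $x=N_i$, and let $x^3$ be its entrywise cube.
The increment of $\sum_ax_a^4$ is
\[
-x_j^4-4\xi x_j(Nx^3)_j+r_j,\qquad
|r_j|\le C\Big(x_j^2\sum_aN_{aj}^2x_a^2+x_j^4\sum_aN_{aj}^4\Big).
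\]
The bound on $|r_j|$ is at most $C\Lambda_m^2x_j^2$. It sums over $j$ to at most $Cs_m\kappa_m$, because $2x_j^2x_a^2\le x_j^4+x_a^4$.
Also $\|Nx^3\|\le\Lambda_m\kappa_m^{1/2}$.
So the drift is at most $Cs_m\kappa_m+C\Lambda_m^2\kappa_m^{1/2}$, and the spread is at most $C\Lambda_m^2\kappa_m^{1/2}\le C\mu^3\lambda^7$.
Thus $\kappa_m\le C(\mu^2+\mu^3\lambda^8)\le C\mu^2$.

Finally, the increment of $\|x\|^2$ is
\[
-x_j^2-2\xi x_j(Nx)_j+\xi^2x_j^2(\|N_j\|^2-x_j^2).
\]
Its spread is at most $C\Lambda_m$.
Its drift is at most $-(1-s_m/v)\|x\|^2+C\Lambda_m\le-\delta\|x\|^2+C\Lambda_m$.
The successive values $q_m$ of $\|x\|^2$ therefore satisfy
$q_{m+1}\le(1-\delta/|U_m|)q_m+M_{m+1}-M_m$, for a sequence with $M_0=0$ and $\max_m|M_m|\le C\mu\lambda^4$.
By induction, $q_m-M_m\le e^{-\delta t_m}q_0+\max_l|M_l|$.
Thus $s_m\le(v-\delta)e^{-\delta t_m}+C\mu\lambda^4$.

All three estimates hold at the stopping time and improve on \eqref{eq:stop}.
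Outside the exceptional events, we therefore never stop.

\medskip\noindent\underline{Second step: $\|\Gamma\|\prec1$ and $\|G^{(m)}\|\prec1$.}
Let $m_1$ be the first $m$ with $e^{-\delta t_m}\le\lambda^{-4}$. For $m<m_1$ we have $|U_m|+1\ge k\lambda^{-4/\delta}$.
Take $a_0$ from the paving theorem with $\eta=e^{-10}\delta/4$.
Cover the first $m_1$ eliminations by consecutive blocks, each of size $\lfloor a_0|U|/2\rfloor$ for the set $U$ at its start.
This takes at most $C\log\lambda$ blocks.

Given the past, a block $S$ is a uniform subset of $U$ of that size.
We claim that the matrix $N$ at its start satisfies $\|N_{SS}\|\le\delta/4$ with probability at least $1-2k^{-20}$.
If $\|N\|\le\delta/4$, there is nothing to show.
Otherwise the paving theorem applies to $N/\|N\|$ by \eqref{eq:stop}, and Markov's inequality bounds the failure probability for a Bernoulli$(a_0)$ subset by $k^{-20}$.
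With probability at least one half, that subset has at least $|S|$ elements in $U$. Since norms of submatrices are monotone, the claim follows.

Eliminating an initial segment $S'$ of the block replaces the remaining columns of $\Gamma$ by those of
\[
\Gamma-\Gamma_{S'}\big(N_{S'S'}+\diag(K^{(m)}_{jj}-1+b_j)_{j\in S'}\big)^{-1}(N_{S'})' .
\]
The diagonal entries here have modulus at least $\delta/2$, so the inverse has norm at most $4/\delta$.
Each block thus multiplies $\|\Gamma\|$ by at most $1+4/\delta$.
Hence $\|\Gamma\|\le g$ up to time $m_1$, for some $g=\lambda^C$.

From $m_1$ on, $s_m\le\lambda^{-4}$.
Stop also if $\max_i\|\Gamma_i\|>2g$ or $\|\Gamma\|>g\lambda^2$.
A column $\Gamma_i$ has spread at most $Cg\lambda^{-2}$ and drift of norm at most $C\Lambda_m\|\Gamma\|$.
So $\|\Gamma_i\|\le g(1+C/\lambda+C\mu\lambda^6)<2g$.
Consider next the matrix process that starts from $\Gamma$ at time $m_1$ and has increments $-\xi\Gamma_jN_j'$.
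It agrees with $\Gamma$ on the columns in $U$.
Its drift has norm at most $C\Lambda_m\|\Gamma\|$, and its squared spread is at most
\[
C\max\big\{s_m\|\Gamma\|^2,\ \max_j\|\Gamma_j\|^2\,\|N\|^2\big\}\le Cg^2 .
\]
Hence $\|\Gamma\|\le Cg\lambda<g\lambda^2$, and again we never stop.
Finally, $G^{(m)}$ has spread and drift of norm at most $C\|\Gamma\|^2$.
So $\|G^{(m)}\|\le\lambda^{C_1}$ for all $m$, for a suitable $C_1$.
We add the bounds on $\|\Gamma\|$ and $\|G^{(m)}\|$ to the stopping rule.

\medskip\noindent\underline{Third step: a nearly conserved quantity.}
Let $u=\Omega^{-1}(\|A_i\|^2)_{i=1}^k$.
By a Neumann series, $\Omega^{-1}$ has non-negative entries and row sums at most $1/\delta$. So $0\le u_i\le1/\delta$.
On pairs of vectors, define $\langle(a,x),(\tilde a,\tilde x)\rangle_*=a'\tilde a+\sum_iu_ix_i\tilde x_i$, with seminorm $\|\cdot\|_*$. Put
\[
f_i=(A\Gamma_i,\,N_i)\quad(i\in U),\qquad f_0=(-AG^{(m)}\gamma,\,\Gamma'\gamma).
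\]
Let $f=(a,x)$ be $f_0$ or some $f_i$ with $i\ne j$.
By \eqref{eq:update}, eliminating $j$ replaces $f$ by $f-(0,x_je_j)-\xi x_jf_j$, except that for $f=f_i$ the $i$-th coordinate of the second component is then reset to zero.
Since $N_{jj}=0$, the increment of $\|f\|_*^2$ is
\begin{equation}\label{eq:energy}
-2\xi x_j\langle f,f_j\rangle_*+x_j^2\big(\xi^2\|f_j\|_*^2-u_j\big),
\end{equation}
with an additional term $-u_i\xi^2x_j^4$ for $f=f_i$.
By the second step, $\|x\|\prec1$, $\|f\|_*\prec1$ and $\sum_{j\in U}\langle f,f_j\rangle_*^2\prec1$.

Let $Z_m=\max_{i\in U}|\|f_i\|_*^2-vu_i|$. The definition of $u$ says exactly that $Z_0=0$.
For $f=f_i$ we have $\|x\|^2\le s_m$ and $\|x\|_\infty\le\Lambda_m$.
By \eqref{eq:xi} and \eqref{eq:energy}, $\|f_i\|_*^2$ has absolute drift at most $Cs_mZ_m+\mu\lambda^C$ and spread at most $\mu\lambda^C$.
Gronwall's inequality gives $Z_m\prec\mu$.
Each coordinate $\Gamma_i'\gamma$ has absolute drift and spread at most $C\Lambda_m\|\Gamma'\gamma\|\prec\mu$.
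So $\|\Gamma'\gamma\|_\infty\prec\mu+\|\gamma\|_\infty$.
We add these two bounds to the stopping rule.

Now apply \eqref{eq:energy} to $f_0$. The process $\|f_0\|_*^2$ has drift $\prec\mu$ and spread $\prec\mu+\|\gamma\|_\infty$.
It starts at $\sum_ju_j\gamma_j^2=V$ and, if we never stop, ends at $\|AG\gamma\|^2$.
The process $y'G^{(m)}\gamma$ has increments $\xi(\Gamma_j'y)(\Gamma_j'\gamma)$, so it obeys the same bounds. It starts at zero and ends at $y'G\gamma$.
The probability statement now follows from \eqref{eq:freedman}.

The expectations of the two stopped processes change only through their drifts, and hence by $\prec\mu$.
Both stopped processes are always $\prec1$, because this bound survives one further update \eqref{eq:update}.
On $\cE$, the variables $\|AG\gamma\|^2$ and $y'G\gamma$ are also $\prec1$.
Except with probability $k^{-15}$, we never stop and $\cE$ occurs.
This gives the statements about expectations.

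\medskip\noindent\underline{Fourth step: a fixed number of covariates.}
Independent $b_j$ sum to their modal value $\ell$ with probability at least $1/(k+1)$.
Conditioning on this event transfers the probability statements.

For the expectations, draw a uniform set $J$ of size $\ell$.
Obtain $J^\circ$ by adding or deleting uniformly chosen indices until the size matches an independent Binomial$(k,p)$ draw.
Then $J^\circ$ has independent inclusion indicators. We mark its matrices with a circle.
Given $J$, each index lies in the symmetric difference $S$ of $J$ and $J^\circ$ with probability at most $k^{-1/2}/\delta$.
So $\E[\|z_S\|^2\mid J]\le k^{-1/2}\|z\|^2/\delta$ for any vector $z$ determined by $J$.
With $\Xi=B^\circ-B$,
\[
G^\circ-G=-G\Xi G+G\Xi G^\circ\Xi G .
\]
When $\cE$ holds for both sets, it follows that $\|(G^\circ-G)\gamma\|\prec\|(G\gamma)_S\|$, and that $z'(G^\circ-G)\gamma\prec\|(Gz)_S\|\|(G\gamma)_S\|$ for every $z$.
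Take $z=y$ and $z=A'AG\gamma$.
By Cauchy--Schwarz, the expectations of $y'G\gamma$ and of $\|AG\gamma\|^2$ on $\cE$ differ between the two sampling schemes by $\prec k^{-1/2}\le\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Take $\cE$ from Lemma~\ref{lem:core}. On this event, Lemma~\ref{lem:reduction} gives $\tilde X(\hat\beta^J-\bar\beta)=AG\gamma$, and so
\[
L(\hat\beta^J)=L(\bar\beta)-2(\tilde Y-\tilde X\bar\beta)'AG\gamma+\|AG\gamma\|^2 .
\]
Apply Lemma~\ref{lem:core} after normalizing $A$, $\gamma$ and $y=A'(\tilde Y-\tilde X\bar\beta)$, noting that $\|y\|\le\|A\|L(\bar\beta)^{1/2}$.
For the bound on the mean prediction, take the supremum over unit vectors $y$ in the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
With all $d_j$ equal to $d=(p-\rho)/(1-\rho)$, we have $\bar\beta=\hat\beta$ and $K=dI+(1-d)H$.
The first inequality of Assumption~\ref{asm} holds because $d+(1-d)\rho=p$. For the second,
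\[
p(1-p)-\sum_{j\ne i}K_{ij}^2=p(1-p)-(1-d)^2H_{ii}(1-H_{ii})\ge\frac{(1-p)(p-\rho)}{1-\rho}-\mu\ge\frac{\delta^2}2 .
\]
Moreover, $\sigma\le\sigma_0$, $\|A_i\|^2\gamma_j^2=(1-d)^2a_i\hat\beta_j^2$ and $\Omega=p(1-p)I-(1-d)^2Q$.
Expanding $\Omega^{-1}$ in a Neumann series and using $1-d=(1-p)/(1-\rho)$ shows that $V$ is the stated series.
\end{proof}

The next lemma shows that unequal leverage moves the center $\bar\beta$ away from $\hat\beta$.
Put $\Pi=DX'(XDX')^{-1}X=D^{1/2}H_DD^{-1/2}$.
If $Y=X\beta$, then $\bar\beta=\Pi\beta$ and $\bar\beta-\hat\beta=(I-H)\Pi\beta$.

\begin{lemma}\label{lem:dispersion}
If $\ell>n$, $p\le1-\delta$, and the weights are calibrated with $\min_jd_j\ge\delta$, then $\|(I-H)\Pi\|_F^2\ge ck\Delta^2$.
\end{lemma}

\begin{proof}
Invertible row transformations change none of $H$, $H_D$ and $\Pi$, so assume $XX'=I$. For $x\in\R^k$, put
\[
\cD(x)=\|(I-H)\diag(x)X'\|_F=\Big(\frac12\sum_{i,j}H_{ij}^2(x_i-x_j)^2\Big)^{1/2}.
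\]
This is a seminorm with $\cD(x)\le\|x\|$. Applying a Lipschitz function to the entries of $x$ multiplies it by at most the Lipschitz constant.
Since $XDX'\preceq I$, we have $\|(I-H)\Pi\|_F\ge\cD(d)$.
Since $H$ and $H_D$ are orthogonal projections of equal rank,
\[
\|H_D-H\|_F=\sqrt2\,\|(I-H)D^{1/2}X'(XDX')^{-1/2}\|_F\le C\cD(\sqrt d)\le C\cD(d).
\]
Calibration gives $(H_D)_{jj}=(p-d_j)/(1-d_j)$, which is a Lipschitz function of $d_j\in[\delta,p]$. Therefore
\[
\Delta\sqrt{k/2}=\cD\big((H_{jj})_j\big)\le\cD\big(((H_D)_{jj})_j\big)+\|H_D-H\|_F\le C\cD(d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If all leverages equal $\rho=n/k$, then $d_j=(p-\rho)/(1-\rho)$ is calibrated.
The calculation for Proposition~\ref{prop:descent} shows that $F(\ell)-L(\hat\beta)$ equals the series there.
The series converges for all $p>\rho$, because $Q$ has row sums $\rho(1-\rho)$.
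It is non-increasing in $p$ and vanishes at $p=1$.

Suppose instead that the leverages are unequal. We first show that $\Delta>0$.
Otherwise $H$ is block diagonal for some partition of the covariates into two non-empty sets.
One set supports a non-zero vector in the kernel of $X$, so it has at least $n+1$ elements by general position.
The other supports a non-zero column of $H$. That column lies in the row space of $X$, so it has at most $n-1$ zero entries.
The two sets would then have at least $k+2$ elements, a contradiction.

Fix $n<\ell<k$. By Lemma~\ref{lem:dispersion} with $\delta=\min\{1-p,\min_jd_j\}$, some $Y$ has $\bar\beta\ne\hat\beta$.
Take $\tilde X=(\bar\beta-\hat\beta)'$ and let $\tilde Y\to\infty$.
Then $L(\hat\beta)-L(\bar\beta)\to\infty$ while $V$ stays fixed, so eventually $F(k)>F(\ell)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ascent}]
Let $z$ be standard normal in $\R^k$.
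By the Paley--Zygmund inequality, $\|(I-H)\Pi z\|^2\ge\frac12\|(I-H)\Pi\|_F^2$ with probability at least $1/12$.
Since $\|\Pi\|\le\delta^{-1/2}$, we have $\|z\|\le2\sqrt k$ and $\|\Pi z\|_\infty\le C\sqrt\lambda$ with probability tending to one.
Fix a $z$ with all three properties, and put $\beta^*=\sqrt{\delta/(4k)}\,\Pi z$.
Then $\|\beta^*\|\le1$, $\bar\beta=\beta^*$ and $\hat\beta=H\beta^*$.
Choose a unit row vector $\tilde X$ with $\tilde X(I-H)\beta^*=\|(I-H)\beta^*\|$.
By Lemma~\ref{lem:dispersion}, $L(\hat\beta)\ge c\Delta^2$.

All $w_j$ lie in $[\delta,1/\delta]$, so $\|A\|\le C$, $\|\gamma\|\le C$ and $\|\gamma\|_\infty\le C\sqrt{\lambda/k}$.
Lemmas~\ref{lem:reduction} and~\ref{lem:core} give $\tilde X\hat\beta^J-\tilde Y=AG\gamma\prec\mu$ with the required probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Note that $p\ge d_j\ge\delta$.
Let $J^+$ be $J$ together with the next covariate in the order.
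Let $P=BX'(X_JX_J')^{-1}XB$, and define $P^+$ likewise for $J^+$.
The matrices $B-P$ and $B^+-P^+$ project on nested subspaces whose dimensions differ by one, so $\|P^+-P\|_F\le2$.
Adding a covariate lowers the leverages of the others. Hence
\[
r_j=\E[b_j(P_{jj}-P^+_{jj})]\ge0,\qquad\sum_jr_j\le1 .
\]
Write $\E_j$ for expectation given $j\in J^+$. Under this conditioning, $J^+\setminus\{j\}$ has the law of $J$ given $j\notin J$.
Let $\iota_j$ indicate that $J^+\setminus\{j\}$ satisfies $\cE$, so that $\E_j(1-\iota_j)\le Ck^{-3}$.
With $h_j=(H_D)_{jj}$, put
\[
z_j=1-P^+_{jj},\qquad z_j^*=1-\frac{h_j}p=\frac{w_j(1-p)}p\in[\delta^2,1],\qquad
\chi_j=\E_j\Big[\iota_j\frac{(z_j-z_j^*)^2}{z_j}\Big],\qquad\chi=\sum_j\chi_j .
\]
Consider the outcome $Y=X_j$. If $j\in J$, then $\hat\beta^J=P_j$.
If $j\notin J$, then the Sherman--Morrison formula, with $J^+=J\cup\{j\}$, gives $\hat\beta^J_i=P^+_{ij}/z_j$ for $i\ne j$, and $\|\hat\beta^J\|^2=1/z_j-1$.
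By \eqref{eq:norm}, $F(\ell)=h_j/d_j$.
Let $\eta_j=\E[1_\cE\|\hat\beta^J\|^2]-h_j/d_j$, which is a lower bound for the left side of the claim.
Since $\sum_{i\ne j}K_{ij}^4\le k$, we may assume that $\max_j\eta_j\le1$. Then $\E_j[\iota_j/z_j]\le C$ for all $j$.

\medskip\noindent\underline{First step: the excess loss controls $\chi$.}
Let $\varphi(z)=p(1-z)+(1-p)(1/z-1)$. Calibration gives $\varphi(z_j^*)=h_j/d_j$, so
\[
\eta_j=r_j+\E_j[\iota_j(\varphi(z_j)-\varphi(z_j^*))]+O(k^{-3}).
\]
With $\theta_j=(p+(1-p)/z_j^{*2})^{-1}\in[\delta^4,1]$,
\[
\theta_j(\varphi(z)-\varphi(z_j^*))=z_j^*-z+\frac{\theta_j(1-p)}{z_j^{*2}}\frac{(z-z_j^*)^2}z\ge z_j^*-z+\delta\frac{(z-z_j^*)^2}z .
\]
Because $H_D$ and $P^+$ both have trace $n$, we have $\sum_j\E_j(z_j^*-z_j)=nk/(\ell+1)-nk/\ell\ge-1/\delta$.
Hence $\sum_j\theta_j\eta_j\ge\delta\chi-C$, and $\max_j\eta_j\ge(\delta\chi-C)/k$.
It remains to show that $\sum_{i\ne j}K_{ij}^4\le C(1+\chi)$.

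\medskip\noindent\underline{Second step: the mean of $P^+$.}
Write $M_1\approx M_2$ if the off-diagonal entries of $M_1-M_2$ have sum of squares at most $C(1+\chi)$.
Put $\bar P=\E P^+$ and $M=\E[1_\cE BX'(X_JX_J')^{-1}]$, so that $XM=\Pr(\cE)I$. For $i\ne j$,
\[
(MX)_{ij}=\E[1_\cE P_{ij}]+(1-p)\E_j[\iota_jP^+_{ij}/z_j].
\]
The columns of $P^+$ have norm at most one.
Replacing $\iota_j/z_j$ by $1/z_j^*$ therefore changes column $j$ by a vector of norm at most
$\E_j|\iota_j/z_j-1/z_j^*|\le C\sqrt{\chi_j}+Ck^{-3}$, by Cauchy--Schwarz.
Also $\E[1_\cE P]\approx\bar P$, $\E_jP^+_{ij}=k\bar P_{ij}/(\ell+1)$ and $1+(1-p)/(pz_j^*)=1/d_j$.
Together these give $MXD\approx\bar P$.

As $\bar P$ is symmetric, $\|MXD-DX'M'\|_F^2\le C(1+\chi)$.
Multiply this difference on the right by $\Pi'=X'(XDX')^{-1}XD$, which has norm at most $\delta^{-1/2}$.
The product is $MXD-\Pr(\cE)D^{1/2}H_DD^{1/2}$.
Hence $\bar P\approx D^{1/2}H_DD^{1/2}$.
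Both matrices have entries bounded by one, and $|K_{ij}|\le|(H_D)_{ij}|$ for $i\ne j$. So
\begin{equation}\label{eq:fourth}
\sum_{i\ne j}K_{ij}^4\le C\sum_{i\ne j}\bar P_{ij}^4+C(1+\chi).
\end{equation}

\medskip\noindent\underline{Third step: cross-leverage makes leverage fluctuate.}
Fix $i$. For $j\ne i$, let $q_j=\E[(P^+_{ij})^2]\ge\bar P_{ij}^2$, so that $\sum_jq_j\le1$.
Let $c_j$ be the covariance of $z_i$ and $1\{j\in J^+\}$ under $\E_i$.
The covariance matrix of these indicators has norm at most one, so
\[
\sum_jc_j^2\le\E_i(z_i-z_i^*)^2\le\chi_i+Ck^{-3}.
\]
Start from a uniform set of size $\ell$ that contains $i$ but not $j$.
Adding $j$ lowers the leverage of $i$ by $(P^+_{ij})^2/z_j$, which has mean at least $q_j$.
Adding instead a uniformly chosen covariate other than $j$ lowers it on average by $\E[P_{ii}-P^+_{ii}\mid i\in J,\,j\notin J^+]\le Cr_i$.
Thus
\[
q_j-Cr_i\le\E_i[z_i\mid j\in J^+]-\E_i[z_i\mid j\notin J^+]\le C|c_j| .
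\]
Multiplying by $q_j$, summing over $j$ and using Cauchy--Schwarz gives $\sum_jq_j^2\le C(\chi_i+r_i+k^{-3})$.
Summing over $i$ gives $\sum_{i\ne j}\bar P_{ij}^4\le C(1+\chi)$. With \eqref{eq:fourth}, this completes the proof.
\end{proof}

\section{Details of the Examples}\label{apx:examples}

\subsection{Two Orthogonal Blocks}

In Section~\ref{sec:example}, let $1/2<p<1$ and put
\[
h_1=p-\frac{(2p-1)s^2}{1+s^2},\qquad h_2=1-h_1,\qquad d_a=\frac{p-h_a}{1-h_a}\quad(a=1,2).
\]
Give the covariates in block $a$ the value $d_a\in(0,1)$.
Then $XDX'=(d_1+s^2d_2)I$.
Since $p-h_1=s^2(p-h_2)$, the diagonal of $H_D$ equals $h_a$ in block $a$, and
\[
K=\begin{pmatrix}pI&(1-p)O\\(1-p)O'&pI\end{pmatrix},\qquad
\bar\beta=\begin{pmatrix}h_1\1\\h_2\1/s\end{pmatrix}.
\]
So the weights are calibrated, and Assumption~\ref{asm} holds with $\mu=n^{-1/2}$ and any positive $\delta\le(1-p)(2p-1)$.
We have $\|A\|=O(n^{-1/2})$, $\|\gamma\|_\infty=O(1)$, $\zeta=O(n^{-1/2})$ and $\sigma=O(1)$.
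As $A$ has one row, $V\le\|A\|^2\|\gamma\|_\infty^2/\delta=O(1/n)$.
Finally, $L(\bar\beta)=(h_1-1/2)^2$, so Theorem~\ref{thm:curve} yields \eqref{eq:example}.

For $s=1$ and $p<1/2$, the weights $w_j=p/(1-2p)$ give $K=pX'X$.
Assumption~\ref{asm} then holds below the threshold as well, with $\mu=n^{-1/2}$ and $\delta=p(1-2p)$.

\subsection{Rotationally Invariant Designs}

Suppose that $X$ has fixed singular values and uniformly distributed right singular vectors.
Choose equal weights such that $\tr K=\ell$.
Then $K$ has fixed eigenvalues in $[0,1]$ and uniformly distributed eigenvectors.
By concentration of measure on the special orthogonal group, with probability tending to one, all entries of $K-pI$ and of $K^2-k^{-1}\tr(K^2)I$ are $O(\sqrt{\log k/k})$.
Assumption~\ref{asm} therefore holds with $\mu$ of this order whenever $\tr(K-K^2)\ge2\delta k$.
For $\ell>n$, this trace equals $(k-\ell)(\ell-n)/(k-n)$, whatever the singular values.
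In neither regime do we need an upper bound on the singular values, so strong factors are allowed.

\end{document}
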